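# Learning Causal Models from Moralized Graphs Without Faithfulness

Claude

*Autonomous unpublished manuscript*

## Abstract

Hybrid causal discovery methods first obtain the moralized graph and then prune it with independence tests. The pruning relies on faithfulness. We show what the moralized graph provides when this assumption is dropped. Given a graph $H$ containing the moralized graph, split every variable into one copy for each connected component of its neighborhood. Each causal model induces an interventional distribution on the split graph. For positive models, including mixed data and hidden confounders, we prove that this distribution is identified by a local closed-form formula, although the DAG need not be identified.

This gives a learning algorithm for discrete models on $p$ variables with conditional probabilities at least $\delta$. It returns a generative model within KL divergence $\varepsilon$ in time $\delta^{-O(\Delta+w)}\mathrm{poly}(p/\varepsilon)$, where $\Delta$ is the degree of $H$ and $w$ is the treewidth of the split graph. The treewidth of $H$ itself may be linear in $p$. When the split graph has components of bounded size, the output has bounded in-degree. If the moralized graph is withheld, finding such an output is NP-hard, even given the exact Markov random field.

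## 1 Introduction

### 1.1 Background

Constraint-based methods such as PC [22] and PC-Stable [8] learn a directed acyclic graph (DAG) from conditional independence tests. Fuccello, Yuan, Benos and Raghu [10] start from the moralized graph and observe that only its triangles need work. Their Triangle and Connected Neighbors (CN) algorithms test only edges that lie in triangles, with the aim of replacing a globally exponential search by local ones. Other algorithms bound the number of tests in terms of the in-degree [14] or the largest undirected clique of the essential graph [9].

These guarantees use faithfulness, or a weakened form of it. Faithfulness is a global assumption: the result of a test on one triangle depends on paths through the whole graph. Its finite-sample form fails on a large part of parameter space [24]. Weaker assumptions have been studied, including triangle-faithfulness [26] and the condition behind the sparsest permutation method, which searches over all orders [17]. With no such assumption, finding a sparse network is NP-hard [3, 6].

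One can still ask for a network that generates approximately the right distribution. Polynomial-time algorithms are known for trees [5], polytrees with a known skeleton [7], known chordal skeletons with bounded in-degree [4], and models of bounded treewidth [15]. Scores can also be optimized within a superstructure of bounded treewidth and degree [16]. All of these classes have bounded treewidth. Other methods put identifiability conditions on the parameters [11]. Abbeel, Koller and Ng [1] learn every positive bounded-degree network, but their output is an unnormalized factor graph, which comes with no efficient way to sample or to evaluate probabilities.

We ask whether triangles localize the problem even without faithfulness. They do, in the following sense. Let $H$ be a known graph containing the moralized graph. Its *split graph* $H^*$ keeps two edges together at a vertex only when a chain of triangles at that vertex links them.

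1. **Identification (Theorem 2.2.1).** For a positive model, the observational law $P$ and the graph $H$ determine an interventional law $Q$ on $H^*$. The formula is local and does not involve the DAG. Under $Q$, the components of $H^*$ are independent.
2. **Learning (Theorems 3.1.1 and 3.2.1).** For discrete models with conditional probabilities bounded away from zero, a generative model can be learned in polynomial time whenever the degree of $H$ and the treewidth of $H^*$ are $O(\log p)$. No faithfulness or minimum edge strength is needed, and hidden confounders are allowed.
3. **The value of the moralized graph (Theorem 3.3.1).** There is a class of networks for which finding a bounded in-degree approximation takes polynomial time given the moralized graph, and is NP-hard given the exact Markov random field instead.

Several ingredients are borrowed. Local estimation of canonical potentials is from [1, 2], and the factorization over districts is from [23]. Node splitting and edge interventions appear in [18, 19, 20], and feeding cut edges with independent draws from the marginals appears in [12]. Those works take the causal graph as known. Removing one vertex at a time follows [14, 25]. The new step is Lemma 2.2.1, which recovers $Q$ without knowing the direction of any edge.

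### 1.2 Preliminaries

Let $V$ be a set of $p\ge2$ observed variables, each with at least two values. Each variable has a reference value, written $0$. The marginal law of $X_v$ is $P_v$.

**Definition 1.2.1** A **causal model** consists of a DAG $G$ on $V$, a possibly empty family $L$ of independent hidden variables, and conditional densities $f_v(x_v\mid x_{Pa(v)},L_v)$ with $L_v\subseteq L$. Its observational density is
$$P(x)=\mathbb E_L\prod_{v\in V} f_v(x_v\mid x_{Pa(v)},L_v).$$
The model is **positive** if every observed variable is finite-valued or real-valued, and every $f_v$ is positive, bounded, and continuous in the observed variables. It is **$\delta$-positive** if all observed variables are finite-valued and every $f_v\ge\delta$.

Mixed models with linear Gaussian and logistic mechanisms are positive. In a $\delta$-positive model, each variable has at most $1/\delta$ values and $P(x_S)\ge\delta^{|S|}$ for every set $S$.

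**Definition 1.2.2** The **districts** are the classes of the equivalence relation on $V$ generated by sharing a hidden variable. For a district $D$, let $D^+$ be $D$ together with its parents. The **moralized graph** is obtained by making every $D^+$ a clique.

Without hidden variables, the sets $D^+$ are the families $\{v\}\cup Pa(v)$ and this is the usual definition. In general,
$$P(x)=\prod_D F_D(x_{D^+}),\qquad F_D=\mathbb E_L\prod_{v\in D}f_v. \tag{1}$$
Throughout, $H$ is a known graph that contains the moralized graph and has maximum degree at most $\Delta$, where $\Delta\ge1$.

**Definition 1.2.3** A **copy** of $v$ is a pair $c=(v,C)$, where $C$ is a connected component of the subgraph of $H$ induced on the neighbors of $v$. An isolated vertex has one copy, with $C=\emptyset$. Let $m_v\le\Delta$ be the number of copies of $v$. The **split graph** $H^*$ has the copies as vertices. Each edge $uv$ of $H$ gives one edge of $H^*$, joining the copy $(v,C)$ with $u\in C$ to the copy $(u,C')$ with $v\in C'$.

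The **split width** $w$ is the treewidth of $H^*$. The **split size** $k$ is the number of vertices in its largest component, so $w<k\le p\Delta$.

The triangle set $Tri(v)$ of [10] is the union of the sets $C$ with $|C|\ge2$. The components of $H^*$ that contain an edge correspond to the **triangle components** of $H$. These are the classes of edges generated by lying in a common triangle.

Every clique $K$ of $H$ with $|K|\ge2$ **lifts** to a clique $K^*$ of $H^*$. For each $v\in K$, the set $K\setminus\{v\}$ lies in a single $C$, and we take the copy $(v,C)$. The lift of a subclique is contained in the lift of the clique.

**Definition 1.2.4** For $v$ in a district $D$, the **main copy** of $v$ is its copy in $(D^+)^*$. If $D^+=\{v\}$, choose any copy as the main copy and let $(D^+)^*$ consist of it. All other copies are **spare**.

In the **split model**, the main copy of $v$ is generated by $f_v$ from $L_v$ and the copies of $Pa(v)$ in $(D^+)^*$. Each spare copy of $v$ is an independent draw from $P_v$. We write $G^*$ for the DAG of this model. Its density is
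$$Q(y)=\prod_D F_D\big(y_{(D^+)^*}\big)\prod_{c=(v,C)\text{ spare}}P_v(y_c). \tag{2}$$

Thus $Q$ is the law under an intervention that gives some children of each variable a resampled value of it. The arbitrary choice above does not matter, since $F_D=P_v$ when $D^+=\{v\}$. Let $x^*$ assign $x_v$ to every copy of $v$. Comparing (1) and (2) gives
$$P(x)=\frac{Q(x^*)}{\prod_v P_v(x_v)^{m_v-1}}. \tag{3}$$

**Canonical Potentials** For a function $h$ and a set $K$ of coordinates, put
$$h_K(x_K)=\sum_{T\subseteq K}(-1)^{|K\setminus T|}\,h(x_T,0),$$
where coordinates outside $T$ are set to $0$. Möbius inversion gives $h=\sum_K h_K$. The term $h_K$ vanishes if $h$ does not depend on some coordinate in $K$. It also vanishes wherever some coordinate in $K$ equals $0$.

Let $\theta_K=(\log P)_K$. By (1), $\theta_K=0$ unless $K$ is a clique of $H$. For a copy $c=(v,C)$, define
$$\psi_c(x_v,x_C)=\sum_{K:\ v\in K\subseteq C\cup\{v\},\ |K|\ge2}\theta_K(x_K).$$
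Let $\pi_v$ be the marginal law of $v$ and its neighbors. By (1), $\log P-\log\pi_v$ does not depend on $x_v$. Hence, as in [1],
$$\theta_K=(\log\pi_v)_K\quad\text{for every clique }K\ni v. \tag{4}$$

## 2 Methods

### 2.1 Algorithms

The method has two stages, Split and Peel.

**Split** The interaction terms of $Q$ are the lifted potentials $\theta_K$. What remains is to find the single-variable term at each copy. We will prove that
$$Q(y)\ \propto\ \prod_{|K|\ge2}e^{\theta_K(y_{K^*})}\ \prod_{c=(v,C)}\frac{P_v(y_c)}{\mathbb E_P\big[e^{\psi_c(y_c,X_C)}\mid X_v=0\big]}, \tag{5}$$
where the first product is over cliques of $H$. Every quantity in (5) is a function of the marginals $\pi_v$. For discrete data, Split substitutes the empirical marginals, using one fixed $v\in K$ in (4) for each clique. It returns the resulting Markov random field $\hat Q$ on $H^*$.

**Peel** For $A\subseteq V$, let $x_A^*$ denote the event that every copy of every $v\in A$ equals $x_v$. For a copy $c$ of a vertex $v\in A$, define
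$$r_c(A,x)=Q\big(Y_c=x_v\mid x^*_{A-v}\big),\qquad s_c(A,x)=\log\frac{Q\big(x_v^*\mid Y_c=x_v,\ x^*_{A-v}\big)}{P_v(x_v)^{m_v-1}}.$$
Here $r_c$ is a candidate conditional law for $v$. The score $s_c$ is zero if the other copies of $v$ behave like independent draws from $P_v$. We write $\hat r_c$ and $\hat s_c$ for the versions computed from $\hat Q$ and the empirical marginals.

Algorithm 1: Split and Peel

```
Input  : A graph H containing the moralized graph; samples x(1), ..., x(n)
Output : An order of V and a conditional law for each variable
Build H* and compute Q-hat from Equation 5;
A = V;
while A is not empty do
    among all copies c of vertices in A,
        choose one minimizing max_i s-hat_c(A, x(i));
    let v be the vertex of which c is a copy;
    record r-hat_c(A, .) as the law of v given A - v;
    A = A - v;
end
Return the reverse of the removal order and the recorded laws;
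```

The product $\hat P$ of the recorded laws is a normalized Bayesian network. The components of $H^*$ are independent under $\hat Q$. So the law recorded for $v$ depends only on variables with a copy in the component of $c$, and there are at most $k-1$ of these.

### 2.2 Split and Peel Proof of Correctness

This section works with the exact distribution. Put
$$q(y)=\frac{Q(y)}{\prod_{c=(v,C)}P_v(y_c)}.$$
Let $x^{c\to a}$ be the assignment $x^*$ with the value at copy $c$ changed to $a$. The next identity holds whether $c$ is main or spare, which is why no orientation is needed.

**Lemma 2.2.1** In a positive model, for every copy $c$ of $v$ and all values $a,b$,
$$\mathbb E_P\left[\frac{q(X^{c\to a})}{q(X^*)}\ \middle|\ X_v=b\right]=1.$$

*Proof.* Fix $x_v=b$. By (3), $P(x)=q(x^*)\prod_u P_u(x_u)$. So the conditional density of the other variables is $q(x^*)\prod_{u\ne v}P_u(x_u)$, and the expectation equals
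$$\int q(x^{c\to a})\prod_{u\ne v}P_u(x_u)\,dx_{V-v}.$$
Integrals over discrete variables are sums.

Let $a'\in\{a,b\}$ be the value of the main copy of $v$ in $x^{c\to a}$. In $q$, the factors of (2) for spare copies cancel. The integrand is therefore
$$\frac1{P_v(a')}\,\mathbb E_L\Big[f_v(a'\mid x_{Pa(v)},L_v)\prod_{u\ne v}\tilde f_u\Big].$$
Here $\tilde f_u=f_u$ unless $u$ is a child of $v$. For a child, the argument $x_v$ is replaced by the constant $a$ or $b$, according to which copy that child reads. In every case $\tilde f_u$ is a probability density in $x_u$.

Fix $L$ and a topological order of $G$. Integrate out the variables after $v$, starting from the last. Each gives a factor of one. The variables before $v$ read no copy of $v$, so together with $L$ they have their observational law. The average of $f_v(a'\mid x_{Pa(v)},L_v)$ under that law is $P_v(a')$. The integral is therefore one. □

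**Theorem 2.2.1** For every positive causal model whose moralized graph is contained in $H$, the split density $Q$ is given by (5). In particular, all such models with the same observational density have the same $Q$.

*Proof.* Expand each $\log F_D$ in (2) into canonical terms. For $K\subseteq D^+$ with $|K|\ge2$, the term $(\log F_D)_K$ is evaluated at $y_{K^*}$, and $K^*$ does not depend on $D$. By (1), these terms sum over $D$ to $\theta_K$. Hence
$$\log q(y)=\text{const}+\sum_{|K|\ge2}\theta_K(y_{K^*})+\sum_c u_c(y_c)$$
for some functions $u_c$ with $u_c(0)=0$.

The interaction terms involving $c=(v,C)$ are exactly those in $\psi_c$, and $\psi_c(0,\cdot)=0$. So when $x_v=0$,
$$\frac{q(x^{c\to a})}{q(x^*)}=e^{u_c(a)+\psi_c(a,x_C)}.$$
Lemma 2.2.1 with $b=0$ gives $e^{-u_c(a)}=\mathbb E_P[e^{\psi_c(a,X_C)}\mid X_v=0]$. This is (5). □

For example, let $P$ be centered Gaussian with precision matrix $\Theta$. Then $Q$ is Gaussian. The off-diagonal entries of its precision matrix are lifted from $\Theta$, and the diagonal entry at $(v,C)$ is
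$$1/\mathrm{Var}(X_v)+\mathrm{Var}(\Theta_{vC}X_C\mid X_v).$$

The theorem lets us carry out structure learning in $Q$ instead of $P$.

**Corollary 2.2.1** Consider a positive model with no hidden variables, and suppose $Q$ is faithful to $G^*$. Running PC on each component of $Q$ and then merging the copies gives the skeleton and unshielded colliders of $G$. It is not required that $P$ be faithful to $G$.

*Proof.* PC finds the skeleton and unshielded colliders of $G^*$ [22]. The edges of $G^*$ correspond one-to-one to those of $G$. A collider $a\to v\leftarrow b$ lies in a triangle of $H$, and this triangle lifts to $H^*$. So colliders correspond, and a collider is shielded in $G$ exactly when its lift is shielded in $G^*$. □

Consider a linear Gaussian model with the path $S\to A\to B\to Z\to T$, all coefficients $1$, and the edge $S\to T$ with coefficient $-1$. Then $S$ and $T$ are independent. Even with the correct moralized graph, PC-Stable, Triangle and CN all delete the true edge $S\to T$. The split graph consists of a triangle on copies of $S,Z,T$ and three separate edges. On the triangle, $Q$ is a collider with independent parents. So $Q$ is faithful, and Corollary 2.2.1 recovers the Markov equivalence class.

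The next two lemmas, stated for discrete variables, justify Peel.

**Lemma 2.2.2** Suppose vertices are removed in any order. Let $A_j$ be the remaining set before step $j$, and let $c_j$ be any copy of the vertex removed at that step. Then
$$\log P(x)=\sum_{j=1}^p\big[\log r_{c_j}(A_j,x)+s_{c_j}(A_j,x)\big].$$

*Proof.* If step $j$ removes $v$, its summand is
$$\log Q(x_v^*\mid x^*_{A_j-v})-(m_v-1)\log P_v(x_v).$$
Sum over $j$, then apply the chain rule and (3). □

**Lemma 2.2.3** For every nonempty $A\subseteq V$, some copy $c$ of a vertex in $A$ has $s_c(A,\cdot)\equiv0$.

*Proof.* Let $v$ be the last vertex of $A$ in a topological order of $G$, and let $c$ be its main copy. The other copies of $v$ are independent draws from $P_v$ with no observed or hidden parents. Their proper descendants in $G^*$ are copies of vertices after $v$, and no such vertex is in $A$. So these spare copies are jointly independent of $c$ and all copies of $A-v$. The numerator of $s_c$ is therefore $P_v(x_v)^{m_v-1}$. □

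Lemma 2.2.3 holds for every set $A$, including sets that are not ancestral. An earlier choice that disagrees with $G$ can therefore neither block Peel nor raise the cost of its later steps.

## 3 Results

### 3.1 Accuracy

**Theorem 3.1.1** Let $P$ come from a $\delta$-positive causal model, possibly with hidden variables. Let $H$ contain its moralized graph and have degree at most $\Delta$ and split size $k$. Let $\varepsilon,\gamma\in(0,1/2)$. Given
$$n=\delta^{-O(\Delta)}\,(kp/\varepsilon)^2\log(p/\gamma)$$
independent samples, Algorithm 1 returns $\hat P$ with $\mathrm{KL}(P\,\|\,\hat P)\le\varepsilon$ with probability at least $1-\gamma$. The output has in-degree at most $k-1$.

Since $k\le p\Delta$, large components increase the sample size only polynomially.

*Proof.* Set
$$\xi=\frac{\varepsilon}{16p\Delta},\qquad \eta=\frac{\xi}{5\cdot3^\Delta k},\qquad \beta=\frac{\varepsilon}{2p\Delta\log(1/\delta)}.$$
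We use two events.

* **(E1)** For every $v$, $|\log\hat\pi_v-\log\pi_v|\le\eta$ at every point.
* **(E2)** For every pair $(A,c)$ with $P\big(s_c(A,X)>6\Delta\xi\big)>\beta$, some sample has $s_c(A,x^{(i)})>6\Delta\xi$.

There are at most $p\delta^{-\Delta-1}$ cells in (E1), each of probability at least $\delta^{\Delta+1}$. By the multiplicative Chernoff bound, (E1) fails with probability at most
$$2p\delta^{-\Delta-1}\exp(-n\delta^{\Delta+1}\eta^2/12).$$
The functions $s_c(A,\cdot)$ do not depend on the sample, and there are at most $p\Delta2^p$ of them. So (E2) fails with probability at most $p\Delta2^pe^{-\beta n}$. The stated $n$ makes both bounds at most $\gamma/2$. Assume that both events hold.

**Step 1: Error of Split.** By (4), the error in $\theta_K$ is at most $2^{|K|}\eta$. The cliques containing a given vertex therefore have total error at most $2\cdot3^\Delta\eta$. The logarithm of each denominator in (5) has error at most $2\cdot3^\Delta\eta+2\eta$, and $\log P_v$ has error at most $\eta$.

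So the unnormalized log-density of each component of $H^*$ has error at most
$$k(4\cdot3^\Delta+3)\eta\le\xi.$$
The conditional probability of one copy given any set of other copies is a ratio of two sums of weights from a single component. Its logarithm thus has error at most $2\xi$. The numerator of $s_c$ is a product of $m_v-1$ such probabilities. Uniformly in $A$, $c$ and $x$, we obtain
$$|\log\hat r_c-\log r_c|\le2\xi,\qquad|\hat s_c-s_c|\le3\Delta\xi. \tag{6}$$

**Step 2: Cost of one removal.** By Lemma 2.2.3 and (6), some available copy has $\hat s_c\le3\Delta\xi$ everywhere. So the chosen copy has $\hat s_c\le3\Delta\xi$ on every sample, and hence $s_c\le6\Delta\xi$ on every sample. By (E2), $s_c(A,X)$ exceeds $6\Delta\xi$ with probability at most $\beta$. Also $s_c\le\Delta\log(1/\delta)$ everywhere, because its numerator is at most one. Therefore
$$\mathbb E_P\,s_c(A,X)\le6\Delta\xi+\beta\Delta\log(1/\delta).$$

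**Step 3: Total cost.** By Lemma 2.2.2 and (6),
$$\mathrm{KL}(P\,\|\,\hat P)=\sum_{j=1}^p\mathbb E_P\Big[s_{c_j}+\log\frac{r_{c_j}}{\hat r_{c_j}}\Big]\le p\big(8\Delta\xi+\beta\Delta\log(1/\delta)\big)=\varepsilon.$$
The in-degree bound was shown in Section 2.1. □

### 3.2 Efficiency

**Theorem 3.2.1** In the setting of Theorem 3.1.1, let $H$ have split width $w$. Algorithm 1 uses
$$\delta^{-O(\Delta+w)}\,\mathrm{poly}\big(p,1/\varepsilon,\log(1/\gamma)\big)$$
arithmetic operations. Drawing a sample from $\hat P$, or evaluating $\hat P(x)$, takes $\delta^{-O(\Delta+w)}\mathrm{poly}(p)$ operations.

*Proof.* Split processes at most $p2^\Delta$ cliques using tables of size $\delta^{-O(\Delta)}$. A tree decomposition of $H^*$ of width at most $2w+1$ can be found in time $2^{O(w)}\mathrm{poly}(p)$ [13]. Every factor of $\hat Q$ is supported on a clique of $H^*$. So variable elimination computes a conditional probability of $\hat Q$ in $\delta^{-O(\Delta+w)}\mathrm{poly}(p)$ operations. Peel needs at most $p^2\Delta^2n$ such probabilities. Sampling or evaluating $\hat P$ needs $p$ conditional laws. □

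The split width can be far smaller than the treewidth.

**Proposition 3.2.1**

1. Suppose the edges of $H$ can be partitioned into subgraphs of treewidth at most $t$, so that every triangle lies within one subgraph. Then $w\le\Delta(t+1)$.
2. Suppose there are no hidden variables, the skeleton of $G$ has degree at most $d$, and its cycles of length at most six are pairwise vertex-disjoint. Then the moralized graph has $k=O(d^2)$.

*Proof.* (1) Each triangle component lies in one subgraph. In a tree decomposition of that subgraph, replace each vertex by its copies.

(2) Relate two skeleton edges if they have the same head or lie on a common cycle of length at most six. Call the resulting classes groups. A cycle using an edge into $v$ passes through $v$. By disjointness, each group therefore consists of the edges into at most six vertices.

Every moralized edge has a witness path of length at most two within one group. Take the three witnesses of a triangle, or two witnesses of the same edge. Their sum modulo two is a union of edge-disjoint cycles of length at most six. So its restriction to each group has only even degrees. A nonempty proper subset of the witnesses has a vertex of odd degree. Hence all the witnesses lie in one group. Each triangle component is thus covered by at most six families. □

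In part (1), the subgraphs may be arbitrarily large, full of triangles, and share vertices in any pattern. Their union can be an expander. Part (2) applies with high probability to every acyclic orientation of a random $d$-regular graph with fixed $d\ge3$, although such graphs have treewidth linear in $p$.

### 3.3 The Value of the Moralized Graph

Without faithfulness, the Markov network of $P$ can omit edges of the moralized graph. The next theorem shows that these edges matter computationally. It also shows that bounded split width alone does not allow an output of constant in-degree.

**Theorem 3.3.1** There are absolute constants $\delta_0,\Delta_0,k_0,w_0$ with the following property. Consider $\delta_0$-positive models without hidden variables whose moralized graph has split size at most $k_0$. A learner receives samples, the exact potentials of $P$, and a graph containing the moralized graph with degree at most $\Delta_0$ and split width at most $w_0$. Fix any integer $d\ge1$. Unless NP = RP, no randomized polynomial-time learner returns, with probability at least $2/3$, a Bayesian network of in-degree at most $d$ within total variation $2^{-8d-20}$ of $P$.

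If the learner receives the moralized graph itself, Theorems 3.1.1 and 3.2.1 and Pinsker's inequality solve this task in polynomial time for every fixed $d\ge k_0-1$.

*Proof.* We reduce from 3-SAT. Let the formula have $m$ clauses, and put $\ell=16d+2$. Build a graph $\Gamma$ as follows.

* Take junctions $g=j_0,j_1,\dots,j_m$. Join $j_{i-1}$ to $j_i$ by three internally disjoint *literal paths* of length greater than $\ell$, one for each literal of clause $i$.
* Attach a path, the *spine*, at $j_m$. For each pair of complementary literal occurrences, take a *conflict path* with $\ell$ edges. Join one of its ends by an extra edge to its own spine vertex.
* *Pair* each odd-numbered edge of a conflict path with its own edge on the first occurrence's literal path. Pair each even-numbered edge with its own edge on the second occurrence's path. Make the literal paths long enough that their paired edges are at distance at least four from each other and from the junctions.
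* To every vertex so far except $g$, attach two disjoint copies of a fixed connected cubic graph of girth greater than $\ell$, each by one edge.

For fixed $d$, the graph $\Gamma$ has polynomial size. It is connected and has girth greater than $\ell$. Every vertex other than $g$ has degree between three and eight.

Put a bit $x_e$ on each edge. A variable is either an unpaired bit or a pair of bits. For a vertex set $Z$, let $\partial Z$ be the set of edges leaving it, and let $\chi_Z=(-1)^{\sum_{e\in\partial Z}x_e}$. Define
$$P(x)\propto\prod_{z\ne g}\big(1+\tfrac12\chi_{\{z\}}(x)\big).$$
We can sample $P$ without a satisfying assignment. Draw the signs $\chi_{\{z\}}$ independently with mean $1/2$, draw the bits outside a spanning tree uniformly, and solve for the tree bits.

Suppose a set $R$ of edges is *removed*, meaning summed out. Call the components of $(V(\Gamma),R)$ that avoid $g$ *clusters*. When the product defining $P$ is expanded, the term for a vertex set survives exactly when that set is a union of clusters. So the remaining bits have law proportional to
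$$\prod_{\text{clusters }Z}\big(1+2^{-|Z|}\chi_Z\big). \tag{7}$$

**Step 1: A satisfiable formula gives a positive network.** Choose a true literal in each clause. Remove variables in three phases:

1. Follow the chosen literal paths from $g$ to $j_m$.
2. Remove the remaining edges of the tree formed by the spine and the conflict paths, working outward from $j_m$.
3. Remove the other edges, always taking one with an endpoint already connected to $g$ by removed edges.

Each step removes a *leading* edge, with an endpoint connected to $g$, and possibly its partner, a *side* edge. No two complementary occurrences are chosen, so the side edges form a matching. Hence every cluster has at most two vertices, and each step touches at most three clusters.

Give the removed variable as parents the remaining variables incident with those clusters. By (7), this defines a Bayesian network for $P$. Each conditional law has at most four states and is proportional to a product of at most three factors in $[1/2,3/2]$. So all conditional probabilities are at least $1/108$.

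**Step 2: The graph conditions hold.** We use two partitions of $V(\Gamma)$ into cells.

* The *fine* partition merges clusters that are touched in the same step. A non-singleton cell has at most five vertices: one or two consecutive vertices of a conflict path, at most one endpoint of a paired edge on a chosen literal path, and possibly both endpoints of one paired edge on an unchosen literal path.
* The *coarse* partition has one cell for each conflict path, consisting of its vertices and the endpoints of all its partner edges. Its other cells are singletons.

In either partition, each variable is incident with at most two cells, namely those at the ends of its leading edge. Contract the cells and delete loops. We claim that the result has no cycle of length two or three.

Cycles in the attached cubic graphs are long. Suppose a cycle uses an unpaired literal edge, and follow it in both directions along such edges in $\Gamma$. Either we obtain a cycle of $\Gamma$, or each direction stops at $j_m$ or at an endpoint of a paired edge. By the spacing and girth conditions, the length is at least four. A cycle with no unpaired literal edge cannot use a leading literal edge either, since the tail of that edge is a singleton cell. It would then lie in a contraction of the spine and conflict tree, which is impossible. This proves the claim.

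It follows that two variables share at most one cell, and three variables that pairwise share a cell all share the same one. So, in any graph whose edges join variables sharing a cell, each triangle component belongs to a single cell.

Each family from Step 1 is incident with one fine cell. Thus the moralized graph has bounded split size.

To define the graph $H$ given to the learner, call the endpoints of two consecutive conflict edges and of their partners a *window*. Make a clique of the variables incident with each window, and likewise for each singleton coarse cell. This graph does not depend on the assignment, has bounded degree, and contains the moralized graph. Within each non-singleton coarse cell, the windows give a path decomposition of bounded width. By Proposition 3.2.1(1), $H$ has bounded split width. None of these bounds depends on $d$.

**Step 3: An accurate sparse network has small clusters.** Let $\hat P$ have in-degree at most $d$ and the stated accuracy. Remove variables in reverse topological order of $\hat P$. We claim that no step removes an edge $f\in\partial Z$ for a cluster $Z$ with $2d<|Z|\le8d$.

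Such a cluster induces a tree, so $|\partial Z|\ge|Z|+2>2d+2$. The removed variable and its parents contain at most $2d+2$ bits. So some $e\in\partial Z$ belongs to none of them. Under $\hat P$, the bits $x_e$ and $x_f$ are independent given the vector $y$ of all other remaining bits.

Under $P$, their conditional law given $y$ involves at most four factors of (7). So each of its four entries is at least $1/324$. Its log odds ratio is a sum of terms
$$\pm2\log\frac{1+2^{-|Z'|}}{1-2^{-|Z'|}}$$
over the clusters $Z'$ with $e,f\in\partial Z'$. These are $Z$ and at most one other cluster $Z'$. In the latter case the two signs agree exactly when $\chi_Z\chi_{Z'}=1$, which has probability at least $1/2$. So with probability at least $1/2$, the absolute log odds ratio is at least $4\cdot2^{-8d}$.

For a law $\mu$ of $(x_e,x_f,y)$, define
$$\Phi(\mu)=\sum_y\frac{|\mu(0,0,y)\mu(1,1,y)-\mu(0,1,y)\mu(1,0,y)|}{\mu(y)},$$
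with zero terms where $\mu(y)=0$. We have shown that $\Phi(\hat P)=0$ and $\Phi(P)\ge2\cdot324^{-2}\,2^{-8d}$. Each summand is 2-Lipschitz in each entry, so $\Phi$ changes by at most four times the total variation distance. That distance therefore exceeds $2^{-8d-20}$, a contradiction. This proves the claim.

One step merges at most four clusters. By induction, every cluster has at most $8d$ vertices at all times.

**Step 4: Reading off an assignment.** Consider the first step after which $j_m$ is connected to $g$ by removed edges. At that point, a whole literal path has been removed for every clause.

Suppose two of these paths belong to complementary occurrences. Then just before this step, all but at most one edge of their conflict path had been removed. That path was not yet connected to $g$. So some cluster had more than $\ell/2>8d$ vertices, contradicting Step 3.

The removed paths therefore give a satisfying assignment. We can check it directly, so a learner would put 3-SAT in RP. □

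## 4 Discussion

For positive models, the moralized graph separates causal learning into its triangle components without any use of faithfulness. Equation (5) recovers the distribution that each component would have if its outside inputs were resampled. Peel then assembles a generative model using inference within single components. This supports the focus on triangles in [10], and extends it to hidden confounders.

The results have limits. The network $\hat P$ approximates the observational law, and its arrows need not be causal. Recovering the Markov equivalence class requires a further assumption, such as the one in Corollary 2.2.1. The identification theorem covers mixed data, but the finite-sample theorems cover only discrete data. The methods of [4, 7] need neither positivity nor bounded out-degree on their smaller graph classes, so our results do not replace them. We have not optimized the sample size or run experiments.

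The graph $H$ must contain the moralized graph. The Markov network of $P$ does so whenever every moralized edge is a dependence given all other variables. Otherwise, the missing edges must come from outside knowledge.

Two questions remain. The first is whether Peel has a finite-sample guarantee for linear Gaussian and logistic mechanisms. The second is whether a conservative search in the style of [21], run on $\hat Q$, gives uniformly valid orientations.

## Broader Impact

This work is theoretical. It may make causal analyses less sensitive to cancelling pathways. Its guarantees depend on the supplied graph being correct, and a well-fitting generative model should not by itself be used to predict the effects of interventions.
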